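# Universal Rates for Reinforcement Learning with a Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Shaeiri, and Zhang (2025) proved that multiclass learning with bandit feedback has three optimal universal rates: exponential, linear, and arbitrarily slow. We determine what becomes of this trichotomy when actions also affect future states. The learner is given a measurable class of deterministic policies on a Polish state space with countably many actions. It plays $n$ episodes in an unknown Markov decision process with discount factor $\gamma\in(0,1)$, and then outputs a policy. It competes with a fixed policy in the closure of the class, and constants may depend on that policy and on the environment.

The linear rate splits into an infinite, discrete spectrum of power laws, governed by the largest $\kappa$ for which the class has an infinite $\kappa$-ary Littlestone tree. Suppose that $2\le\kappa<\infty$ and that there is no infinite Natarajan Littlestone tree. Up to logarithmic factors, the optimal rate is then
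$$n^{-\min\{1,\ \log_\kappa(1/\gamma)\}}$$
when the competing policy has zero cost, and $n^{-\min\{1/2,\ \log_\kappa(1/\gamma)\}}$ in general. We also classify all remaining classes. Their rates are exponential (nearly exponential for general costs), polynomial with an exponent that must depend on the instance, or arbitrarily slow. With finitely many actions, zero cost and $\kappa\gamma<1$, we remove the logarithms from the power law and obtain the exact rate $1/n$.

**Keywords:** Universal Learning, Reinforcement Learning, Bandit Feedback, Littlestone Trees

## 1. Introduction

Suppose that a clinic wants to learn how to manage a chronic illness. At every visit a physician observes the condition of a patient and chooses a treatment, which affects the condition at later visits. A poor choice may show its effect only much later, and several courses of treatment may be equally good. The clinic has a family of candidate treatment rules and no model of the illness. How quickly can its rule improve with the number of patients?

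If each patient makes one visit and exactly one treatment works, this is multiclass learning with bandit feedback. Hanneke, Shaeiri, and Zhang (2025) solved that problem in the *universal* framework of Bousquet et al. (2021), where the environment stays fixed as the sample grows. With many visits, the problem is reinforcement learning with a policy class. The existing theories have two limitations here.

- The universal theory of bandit feedback relies on verifying a correct guess, which turns it into a labeled example. In a sequential problem no action is verified. A cost does not say which action caused it, and the absence of a cost does not say that the actions agree with any policy of the class.
- The general theory of policy learning is minimax (Kearns et al., 1999; Jia et al., 2023). Its hard environment changes with the horizon and the accuracy, so it does not describe the learning curve in a fixed environment.

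We classify the universal learning curves of all measurable policy classes, with no structural assumption on the dynamics. The answer uses the list Littlestone trees and the progressive Littlestone trees that Hanneke, Shaeiri, and Zhang (2025) compare. In their one-step problem, the optimal rate does not distinguish an infinite binary tree from an infinite ternary tree. In reinforcement learning, the arity of the tree sets the exponent of the learning curve.

### 1.1. Overview of the Main Results

#### 1.1.1. Reinforcement Learning Framework

Let $\mathcal X$ be a Polish space of states and $\mathcal Y$ a countable set of actions. Let $\mathcal C\subseteq\mathcal Y^{\mathcal X}$ be non-empty. Throughout, $\mathcal C$ is *measurable*: it equals $\{\mathsf h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $\mathsf h$.

An *environment* consists of a distribution on $\mathcal X$ and a Borel kernel from $\mathcal X\times\mathcal Y$ to $[0,1]\times\mathcal X$. An episode starts at a fresh state $x_0$ drawn from the distribution. At step $h=0,1,\dots$, the learner chooses $y_h$, and the kernel produces a cost $\ell_h$ and a state $x_{h+1}$, both of which are observed.

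A *policy* may be randomized and history-dependent. We call it *stationary* if it is a map $\mathcal X\to\mathcal Y$. Given positive weights $w_h$ that sum to one, the cost of a policy is
$$J(\pi)=\sum_{h\ge0}w_hJ_h(\pi),\qquad J_h(\pi)=\mathbb E^\pi[\ell_h].$$
The *discounted* case is $w_h=(1-\gamma)\gamma^h$ with $0<\gamma<1$. A learner knows $\mathcal C$, $w$ and $n$. It plays $n$ episodes, stopping each at a finite time of its choice, and outputs a policy $\hat\pi_n$.

As usual in universal learning, we allow limits of the class. A Borel stationary policy $\pi^\star$ is a *target* for an environment if, for every $H$,
$$\inf_{c\in\mathcal C}\ \mathbb P^{\pi^\star}\big(c(x_h)\ne\pi^\star(x_h)\text{ for some }h\le H\big)=0 .$$
Every member of $\mathcal C$ is a target. An *instance* is an environment together with a target, both unknown to the learner. Its learning curve is
$$\mathrm{ex}_n=\mathbb E\big[(J(\hat\pi_n)-J(\pi^\star))_+\big].$$
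The *agnostic* setting admits all instances. In particular, it bounds the excess over $\inf_{\mathcal C}J$ whenever a target attains this infimum. The *realizable* setting admits the instances with $J(\pi^\star)=0$.

**Definition 1.** Fix one of the two settings. All constants below may depend on the instance.

- $\mathcal C$ is *learnable at rate* $R$ if one learner has $\mathrm{ex}_n=O(R(n))$ on every instance. It is learnable at an *exponential rate* if one learner has $\mathrm{ex}_n\le Ce^{-cn}$, with $c>0$, on every instance.
- $\mathcal C$ has *optimal rate* $R$ if it is learnable at rate $R$ and every learner has an instance with $\limsup_n \mathrm{ex}_n/R(n)>0$.
- $\mathcal C$ has *optimal exponent* $\beta$ if it is learnable at rate $n^{-\beta}\log^3n$ and at no rate $R(n)=o(n^{-\beta})$.
- $\mathcal C$ has *instance-dependent exponents* if one learner has, on every instance, $\mathrm{ex}_n=O(n^{-b})$ for some $b>0$, but $\mathcal C$ is not learnable at rate $n^{-b}$ for any fixed $b>0$.
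- $\mathcal C$ *requires arbitrarily slow rates* if it is not learnable at any rate $R(n)\to0$.

#### 1.1.2. Optimal Universal Learning Rates

**Theorem 2 (Spectrum of Optimal Universal Learning Rates).** *Fix a discount factor $\gamma\in(0,1)$. In the realizable setting, exactly one of the following holds.*

- *$\mathcal C$ is learnable at an exponential rate.*
- *$\mathcal C$ has optimal exponent $\min\{1,\log_k(1/\gamma)\}$ for some integer $k\ge2$.*
- *$\mathcal C$ has instance-dependent exponents.*
- *$\mathcal C$ requires arbitrarily slow rates.*

*Each case occurs, and so does each $k$.*

Define the *Littlestone arity* of the class by
$$\kappa=\sup\{k\ge1:\ \mathcal C\text{ has an infinite }k\text{-ary Littlestone tree}\}\in\mathbb N\cup\{\infty\}.$$
Call $\mathcal C$ *tame* if it has neither an infinite Natarajan Littlestone tree nor an infinite progressive Littlestone tree. The trees are defined in Section B.2. The tame classes are exactly those learnable at rate $1/n$ in the one-step bandit problem (Hanneke, Shaeiri, and Zhang, 2025). Every class with $\kappa=1$ is tame.

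**Theorem 3 (Combinatorial Characterization).** *Fix a discount factor $\gamma\in(0,1)$.*

1. *If $\kappa=1$, then $\mathcal C$ is learnable at an exponential rate in the realizable setting. In the agnostic setting, it is learnable at rate $e^{-\psi(n)}$ for every $\psi(n)=o(n)$.*
2. *If $\mathcal C$ is tame and $2\le\kappa<\infty$, its optimal exponent is $\min\{1,\log_\kappa(1/\gamma)\}$ in the realizable setting and $\min\{1/2,\log_\kappa(1/\gamma)\}$ in the agnostic setting.*
3. *If $\mathcal C$ is tame and $\kappa=\infty$, it has instance-dependent exponents in both settings.*
4. *If $\mathcal C$ is not tame, it requires arbitrarily slow rates in both settings, although one learner has $\mathrm{ex}_n\to0$ on every instance.*

If $|\mathcal X|,|\mathcal C|\ge2$, no rate faster than exponential is possible (Lemma 17).

There is thus a phase transition at $\kappa\gamma=1$ in the realizable setting, and at $\kappa\gamma^2=1$ in the agnostic setting. With finitely many actions and $\kappa\gamma<1$, trial and error matches the rate of supervised learning exactly.

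**Theorem 4 (Linear Rate).** *Let $\mathcal Y$ be finite and let $\mathcal C$ be tame with $\kappa\ge2$. In the discounted realizable setting, the optimal rate is $1/n$ if $\kappa\gamma<1$. The class is learnable at rate $(\log^2n)/n$ if $\kappa\gamma=1$, and at rate $((\log n)/n)^{\log_\kappa(1/\gamma)}$ if $\kappa\gamma>1$.*

When the distant future has more weight, the spectrum collapses. Write $W(H)=\sum_{h\ge H}w_h$.

**Theorem 5 (Longer Horizons).**

1. *Suppose that $W(H)=\Theta(H^{-a})$ for some $a>0$. Then parts 1 and 4 of Theorem 3 still hold, and every tame class with $2\le\kappa\le\infty$ has optimal rate $(\log n)^{-a}$ in both settings.*
2. *Consider the undiscounted cost $J(\pi)=\mathbb E^\pi\sum_h\ell_h$, over environments in which $\sum_h\ell_h\le1$ always. In the realizable setting, $\mathcal C$ is learnable at an exponential rate if $\kappa=1$, and otherwise requires arbitrarily slow rates.*

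**Remark 6.** The upper bounds never use the Markov property. They also hold when $x_h$ is only an observation of a hidden state.

### 1.2. Overview of the Techniques

#### 1.2.1. Lower Bounds

An infinite $k$-ary Littlestone tree can serve as the transition graph of an environment. We hide a branch and reveal costs only at widely spaced checkpoints. Passing the next checkpoint, $\Delta$ steps ahead, takes about $k^\Delta$ episodes. Failing to pass it costs a multiple of $\gamma^\Delta$. This gives the exponent $\log_k(1/\gamma)$ in a single environment.

#### 1.2.2. Exponential Upper Bound

With positive probability, a few randomly played episodes follow the target throughout. If $\kappa=1$, such episodes determine the target with positive probability. The learner cannot tell when this happens, and the correct guesses may be a tiny minority, so a majority vote fails. Validation alone also fails, because some wrong guesses have extremely small cost. We use the fact that the target is an *atom* of the distribution of guesses. We cluster the guesses by their behavior, and show that a vote inside each large cluster recovers an atom exactly.

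#### 1.2.3. Polynomial Upper Bound

A lucky guess yields a menu of $\kappa$ actions per state that contains the action of the target. Exploring inside the menu gives importance weights $\kappa^{h+1}$ at step $h$, however large $\mathcal Y$ is. The guess also yields a family of labelings of finite Natarajan dimension, which is valid only on the unknown part of the data that follows the target. We enumerate all possible compressions of that part.

#### 1.2.4. Linear Upper Bound

For finite $\mathcal Y$, we use an ordinal rank for which the family of labelings can always be extended to a new state. This allows a test episode to be labeled as it unfolds. We average consistent labelings over random halves of the data, and then subtract the uniform distribution on the menu. The subtraction removes the unlikely paths that cause the logarithmic factor.

### 1.3. Examples

The exponent is not determined by the number of actions.

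**Proposition 7.** *Let $K\ge2$. Both of the following classes are tame and use $K$ actions.*

1. *The threshold rules $c_t(x)=1+|\{j:t_j\le x\}|$ on $\mathbb R$, with $t\in\mathbb R^{K-1}$, have $\kappa=2$.*
2. *Let $e_1,\dots,e_K$ be distinct unit vectors in $\mathbb R^2$. The sector rules $c_z(x)=\arg\max_y\langle e_y,x-z\rangle$, with $z\in\mathbb R^2$ and ties broken by index, have $\kappa=K$.*

**Proof.** Each class induces polynomially many labelings on a finite set, so its Natarajan dimension is finite. Since it also has finitely many actions, it is tame.

For the first class, bisection gives an infinite binary tree. Suppose that there were an infinite ternary tree, and always follow the middle label. Some middle label $y$ occurs twice, first at $x$ and then at $x'$. By monotonicity, the rules with $c(x)=y$ cannot take values on both sides of $y$ at $x'$. This is a contradiction.

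For the second class, let $U$ be a non-empty open set of parameters and choose a state $x\in U$. For each $y$, the parameters $z\in U$ that make $y$ the strict maximizer at $x$ form an open set. This set contains $x-\delta e_y$ for small $\delta>0$. Recursion gives an infinite $K$-ary tree. ∎

The next example is in the spirit of Proposition 10 of Hanneke, Shaeiri, and Zhang (2025).

**Proposition 8.** *There is a tame class with $\kappa=\infty$.*

**Proof.** On $\mathbb N\times\mathbb R^2$, take all policies that, for some $K\ge2$, use a $K$-sector rule on $\{K\}\times\mathbb R^2$ and play $0$ elsewhere. Then $\kappa=\infty$. The root of a Natarajan or progressive tree has an edge with a non-zero label. Below that edge $K$ is fixed, so the tree is finite by Proposition 7. ∎

Constant policies have $\kappa=1$, and the class $\{0,1\}^{\mathbb N}$ is not tame. Hence Theorem 2 follows from Theorem 3 and these examples.

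### 1.4. Uniform Rates vs. Universal Rates

Binary thresholds on $\mathbb N$ have binary Littlestone trees of every finite depth. The argument of Lemma 14, with one checkpoint at depth about $\log_2n$, shows that their discounted minimax rate is $\Omega(n^{-\log_2(1/\gamma)})$. However, they have no infinite binary tree, so their realizable universal rate is exponential. For thresholds on $\mathbb R$, the power law persists in a fixed environment.

### 1.5. Conclusion, Discussion, and Future Directions

Tameness and the Littlestone arity determine the universal learning curve of a policy class, in the sense of Definition 1. Our algorithms are statistical constructions, and we make no claim of computational efficiency. Two questions remain.

- Theorem 3 leaves logarithmic gaps, which Theorem 4 closes only for finite $\mathcal Y$, realizable instances and $\kappa\gamma<1$. Do the remaining factors depend on more than $\kappa$?
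- Does the arity also determine the universal growth of cumulative regret?

### 1.6. Organization

Section A discusses related work, and Section B develops the common tools. Section C proves the lower bounds. Sections D, E and F prove the exponential, polynomial and linear upper bounds. Section G proves consistency and assembles the results.

## Appendix A. Related Work

**Universal Learning.** Bousquet et al. (2021) introduced the framework and the use of ordinal game values, of which our rank is a variant. Natarajan Littlestone trees are due to Kalavasis et al. (2022), and Littlestone trees of higher arity to Moran et al. (2023). We take progressive trees, their use for building menus, and guessing from a distribution of full support from Hanneke, Shaeiri, and Zhang (2025). Hanneke and Moran (2026) found the rates $e^{-o(n)}$ and $o(n^{-1/2})$ in agnostic binary classification. Infinitely many optimal rates were known for regression with absolute loss (Attias et al., 2024). We know of no earlier classification of universal rates for reinforcement learning.

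**Policy Learning.** Importance sampling from random trajectories goes back to Kearns et al. (1999), and combination locks are a standard source of lower bounds (Krishnamurthy et al., 2016). Mou et al. (2020) bound minimax regret from below using the Littlestone dimension. Jia et al. (2023) characterize minimax learnability with a simulator by the spanning capacity. Later minimax work includes Krishnamurthy et al. (2025) and, for finite classes and a finite horizon, arXiv:2612.24588.

**Planning.** Exponents of the form $\log_K(1/\gamma)$ appear in optimistic planning (Hren and Munos, 2008), as does a transition at $\gamma\sqrt K=1$ (Bubeck and Munos, 2010). Those works search over action sequences from one state, and $K$ is the number of actions or a branching factor of the rewards. Here the learner must generalize over states that may never repeat, and the branching factor is an invariant of the policy class.

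**Compression and Voting.** Section E uses compression by boosting (David et al., 2016; Alon et al., 2021) and the enumeration of labelings (Hopkins et al., 2022). Section F is inspired by the analyses of voting that remove logarithms in PAC learning (Larsen, 2023; Aden-Ali et al., 2024).

## Appendix B. Notations, Definitions, and Preliminaries

### B.1. Notations

Learners and policies are universally measurable. Our algorithms compose the maps of Lemma 10 with countable choices. Ties are broken by fixed orders, including a Borel linear order on $\mathcal X$. Hence the algorithms are universally measurable.

We describe algorithms that use at most an absolute constant times $n$ episodes, except with probability $e^{-\Omega(n)}$. Rescaling $n$ and aborting on an overrun gives the stated rates.

A *rollout* of $\pi$ draws $h$ with probability $w_h$, plays $\pi$ through step $h$, and returns $\ell_h$. It is an unbiased $[0,1]$-valued estimate of $J(\pi)$. We also use the following Chernoff bound. If $\Sigma$ is a sum of independent $[0,1]$-valued variables, then $\mathbb P(\Sigma<\mathbb E\Sigma-u)\le\exp(-u^2/(2\mathbb E\Sigma))$.

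A stationary policy $\pi$ *follows* an episode through step $h$ if $\pi(x_i)=y_i$ for all $i\le h$. This is vacuous for $h=-1$. Multiplying the kernels gives the following fact.

**Fact 9.** *Suppose that actions are drawn with probabilities $b(y\mid x)$. On the event that $\pi$ follows the episode through step $h$, the law of $(x_0,y_0,\ell_0,\dots,\ell_h,x_{h+1})$ has density $\prod_{i\le h}b(y_i\mid x_i)$ with respect to its law under $\pi$.*

### B.2. Combinatorial Complexity Parameters

A *sample* is a finite sequence of state-action pairs, and $ST$ denotes concatenation. A sample is *realizable* if some $c\in\mathcal C$ agrees with it. A family of samples is *hereditary* if, whenever it contains $S$, it contains every sample whose pairs all occur in $S$. We use two kinds of *gadgets*.

- A *$j$-fan* is a set of $j$ one-pair samples $(x,y_1),\dots,(x,y_j)$ with a common state and distinct actions.
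- A *$j$-cube* is the set of the $2^j$ samples $((x_i,y_i^{u_i}))_{i\le j}$, $u\in\{0,1\}^j$, where $y_i^0\ne y_i^1$ for each $i$.

Let $\mathcal G=(\mathcal G_j)_{j\ge1}$ be a sequence of gadget types. In a *$\mathcal G$-tree*, all leaves have the same depth. Each internal node at depth $j-1$ carries a gadget of type $\mathcal G_j$ and has one outgoing edge for each sample of that gadget. The concatenation along every finite path from the root must be realizable. We use only three choices.

| Type $\mathcal G_j$ | Name of the tree |
|---|---|
| $k$-fans, for every $j$ | $k$-ary Littlestone tree |
| $(j+1)$-fans | progressive Littlestone tree |
| $j$-cubes | Natarajan Littlestone tree |

Let $A_0$ be the family of realizable samples. Take intersections at limit ordinals, and set
$$A_{\xi+1}=\{S\in A_\xi:\text{ for every }j,\text{ some gadget }g\text{ of type }\mathcal G_j\text{ has }ST\in A_\xi\text{ for all }T\in g\}.$$
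By induction, every $A_\xi$ is hereditary.

**Lemma 10.** *Suppose that $\mathcal C$ has no infinite $\mathcal G$-tree. Then $A_\xi=\varnothing$ for some countable $\xi$. For realizable $S$, define*
$$r(S)=\max\{\xi:S\in A_\xi\},\qquad F_S^{\mathcal G}=\{T:ST\in A_{r(S)}\}.$$
*The family $F_S^{\mathcal G}$ is hereditary, and there is a least $j=j^{\mathcal G}(S)$ for which it contains no gadget of type $\mathcal G_j$. The maps $r$ and $j^{\mathcal G}$, and the relation $T\in F_S^{\mathcal G}$, are universally measurable.*

**Proof.** The set $A_0$ is a projection of a Borel set, so it is analytic. Analytic sets are closed under Borel preimages, projections and countable intersections. Hence $A_\xi$ is analytic for every countable $\xi$.

The finite $\mathcal G$-trees form an analytic subset of a standard Borel space. The relation "$t'$ extends $t$ by one level" on them is analytic. It is well-founded, since there is no infinite tree. A well-founded analytic relation has countable rank (Kechris, 1995, Theorem 31.1).

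By induction on $\xi$, a tree whose leaf samples all lie in $A_\xi$ has rank at least $\xi$. Indeed, if they lie in $A_{\xi+1}$, then the tree extends by one level to a tree whose leaf samples lie in $A_\xi$. The limit case is immediate. Applying this to the tree of depth zero, the empty sample lies outside $A_\xi$ for some countable $\xi$. By heredity, that $A_\xi$ is empty.

The maximum $r(S)$ exists because limit stages are intersections. The index $j^{\mathcal G}(S)$ exists because $S\notin A_{r(S)+1}$. Since $r$ takes countably many values, all three objects are measurable for the $\sigma$-algebra generated by the analytic sets. ∎

For non-realizable $S$, put $F_S^{\mathcal G}=\varnothing$ and $j^{\mathcal G}(S)=1$.

### B.3. Guesses and Menus

Fix a distribution of full support on $\mathcal Y$. A *blind episode* has length $H\ge1$ with probability $2^{-H}$, and its actions are drawn independently from this distribution. Let $\Lambda$ be its law. A *guess* draws $t\ge1$ with probability $2^{-t}$, plays $t$ blind episodes, and returns the sample $S$ of all their state-action pairs. Thus $n$ guesses use at most $3n$ episodes, except with probability $e^{-\Omega(n)}$.

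Fix an instance. Call $S$ *good for* $\mathcal G$ if, almost surely, every sample formed from the pairs of countably many independent episodes of $\pi^\star$ lies in $F_S^{\mathcal G}$.

**Lemma 11.** *Take finitely many sequences $\mathcal G$ for which $\mathcal C$ has no infinite tree. With positive probability, a guess is good for all of them.*

**Proof.** Draw independent infinite episodes of $\pi^\star$, and let $S_t$ contain the first $t$ pairs of each of the first $t$ episodes. By the definition of a target and a union bound, each $S_t$ is almost surely realizable.

Fix $\mathcal G$. The ordinals $r(S_t)$ are non-increasing, so they are eventually constant. Therefore the event $E_t=\{r(S_s)=r(S_t)\text{ for all }s\ge t\}$ has probability tending to one. On $E_t$, every sample from the episodes after the $t$-th lies in $F_{S_t}^{\mathcal G}$.

Condition on a value of $S_t$ that is not good. For some $s$, the first $s$ pairs of $s$ fresh episodes then form a sample outside $F_{S_t}^{\mathcal G}$ with positive probability. Almost surely, this happens for some block of $s$ later episodes, and then $E_t$ fails. Hence $\mathbb P(S_t\text{ is good})\to1$.

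Choose $t$ such that $S_t$ is good for all the sequences with positive probability. Consider the event that a guess consists of $t$ episodes of length $t$, all followed by $\pi^\star$. By Fact 9, on this event the guess has a strictly positive density with respect to the law of $S_t$. ∎

Now let $\mathcal C$ be tame. We attach two objects to each sample $S$.

- **A menu $\mu_S$.** If $\kappa<\infty$, apply Lemma 10 to $(\kappa+1)$-ary trees and put $k(S)=\kappa$. If $\kappa=\infty$, apply it to progressive trees and put $k(S)=\max\{2,j^{\mathcal G}(S)\}$. In both cases, $\{y:(x,y)\in F^{\mathcal G}_S\}$ has at most $k(S)$ elements. Pad it to a set $\mu_S(x)$ of exactly $k(S)$ actions. This is possible because $|\mathcal Y|\ge\kappa$.
- **A family $F_S$.** Apply Lemma 10 to cubes. The resulting hereditary family $F_S$ contains no $d(S)$-cube, where $d(S)=j^{\mathcal G}(S)$.

An *exploration episode* draws each action uniformly from the menu. Its *on-target pairs* are the pairs $(x_h,\pi^\star(x_h))$ for those $h$ such that $\pi^\star$ follows the episode through step $h-1$. They include the state at which the episode first departs from the target.

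**Corollary 12.** *Let $\mathcal C$ be tame. For every instance, there are integers $k_0,d_0$ and a set of* useful *guesses of probability $p>0$, with $k_0=\kappa$ if $\kappa<\infty$. Every useful $S$ has $k(S)\le k_0$ and $d(S)\le d_0$, and satisfies the following.*

- *(U1) Under $\pi^\star$, almost surely $\pi^\star(x_h)\in\mu_S(x_h)$ for all $h$.*
- *(U2) The on-target pairs of finitely many independent finite exploration episodes almost surely form a sample in $F_S$ whose actions lie in the menu.*

**Proof.** Take the guesses that are good for both sequences, and bound $k(S)$ and $d(S)$ while keeping positive probability. Goodness gives (U1). For each of the finitely many choices of departure times, Fact 9 shows that the law of the on-target states is absolutely continuous with respect to their law under $\pi^\star$. This gives (U2). ∎

## Appendix C. Lower Bounds

**Lemma 13.** *Let $(k_h)_{h\ge0}$ be integers that are at least $2$. Suppose that they all equal some $k\le\kappa$, or that $\mathcal C$ has an infinite progressive tree. Then there is an infinite tree of fans, with a $k_h$-fan at every node of depth $h$, whose finite paths are realizable and whose states are all distinct.*

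**Proof.** In the given infinite tree, the states along a path are distinct, because a state whose action is already fixed cannot branch. Build the new tree in breadth-first order. Each unfilled position is assigned a node of the given tree, starting with the root. Descend from that node until reaching one with an unused state and at least $k_h$ children. Use this state, and assign $k_h$ of the children to the new positions. Every path of the new tree is a subsample of an old path. ∎

Such a tree defines deterministic transitions. An episode starts at the root, and each action of a fan leads to the corresponding child. Any other action has the same effect as the first action of the fan. States outside the tree are absorbing and have zero cost. For every branch $b$, a policy that moves along $b$ and is constant elsewhere is a target.

**Lemma 14.** *Take a tree from Lemma 13 and integers $0=H_0<H_1<\cdots$. Put $N_i=\prod_{H_{i-1}\le h<H_i}k_h$ and $n_i=\lfloor N_i/2\rfloor-1$. Every learner has a realizable instance on which $\mathrm{ex}_{n_i}\ge W(H_i-1)/3$ for infinitely many $i$.*

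**Proof.** Choose a branch $b$ by independent uniform moves, and let $b|H$ be its node at depth $H$. To define the cost at step $h$, let $i$ be largest with $H_i\le h+1$. The cost is $0$ if the node reached is $b|H_i$ or a descendant of it, and is $1$ otherwise. Moving along $b$ costs nothing. An episode that misses $b|H_i$ pays $1$ at every step $h\ge H_i-1$.

Fix $i$ and condition on $b|H_{i-1}$. Consider a reference environment with the same costs before step $H_i-1$ and cost $1$ from that step on. Run the learner in it for $n_i$ episodes, and then run its output for one test episode. This visits at most $n_i+1$ nodes of depth $H_i$, independently of $b|H_i$. The latter is uniform over $N_i$ nodes, so it is missed with probability at least $1/2$. In that case, the run in the true environment with the same internal randomness is identical.

Let $m_i(b)$ be the probability that the test episode misses $b|H_i$. We have shown that $\mathbb E\,m_i(b)\ge1/2$. By the reverse Fatou lemma, some $b$ has $\limsup_i m_i(b)\ge1/2$. For this $b$, use $\mathrm{ex}_{n_i}\ge W(H_i-1)\,m_i(b)$. ∎

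**Theorem 15.** *The following hold in the realizable setting, and therefore also in the agnostic setting.*

1. *With discount $\gamma$ and an integer $2\le k\le\kappa$, no rate $o(n^{-\log_k(1/\gamma)})$ is achievable.*
2. *If $W(H)=\Theta(H^{-a})$ and $\kappa\ge2$, every learner has an instance with $\limsup_n(\log n)^a\,\mathrm{ex}_n>0$.*
3. *An infinite progressive tree forces arbitrarily slow rates.*
4. *For the undiscounted cost of Theorem 5, $\kappa\ge2$ forces arbitrarily slow rates.*

**Proof.** (1) Put $\alpha=\log_k(1/\gamma)$ and let $R(n)=o(n^{-\alpha})$. We have $W(H_i-1)\ge\gamma^{H_{i-1}}N_i^{-\alpha}$ and $N_i\le2n_i+3$. Given $H_{i-1}$, choose $H_i$ so large that $n_i\ge i$ and $W(H_i-1)\ge iR(n_i)$. Then apply Lemma 14.

(2) Take $k=2$ and $H_i=2^i$ for $i\ge1$, so that $\log n_i=\Theta(H_i)$.

(3) Given $R\to0$, take $H_i=i$. Choose $k_{i-1}$ so large that $n_i\ge i$ and $W(i-1)\ge iR(n_i)$.

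(4) Take $k=2$. Charge $2^{-i}$ at step $H_i-1$ for missing $b|H_i$, and charge nothing at other steps. The total cost is at most one. The proof of Lemma 14 gives $\mathrm{ex}_{n_i}\ge2^{-i}/3$ infinitely often, and $n_i$ can grow as fast as we wish. ∎

**Theorem 16.** *If $\kappa\ge2$, no rate $R(n)=o(n^{-1/2})$ is achievable in the agnostic setting.*

**Proof.** Use a binary tree from Lemma 13 and a uniform branch with moves $b_0,b_1,\dots$. Choose increasing $n_h$ such that $\varepsilon_h=1/(4\sqrt{n_h})$ satisfies $w_h\varepsilon_h\ge hR(n_h)$. The cost at step $h$ is Bernoulli, with mean $1/2$ if the move at that step is $b_h$ and mean $1/2+\varepsilon_h$ otherwise. The target moves along $b$. Every policy exceeds its cost by
$$\sum_hw_h\varepsilon_h\,\mathbb P(\text{move }h\text{ differs from }b_h).$$

Fix all moves of $b$ other than $b_h$. Each training episode contains at most one observation whose conditional law depends on $b_h$. Its Kullback–Leibler divergence between the two cases is at most $6\varepsilon_h^2$. After $n_h$ episodes the total divergence is at most $3/8$, so by Pinsker's inequality the total variation distance is below $1/2$. A test episode reveals nothing about $b_h$ before move $h$ is made. Thus this move is wrong with probability at least $1/4$, on average over $b$. By the reverse Fatou lemma, some $b$ has $\mathrm{ex}_{n_h}\ge w_h\varepsilon_h/5\ge hR(n_h)/5$ infinitely often. ∎

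The remaining bounds come from one-step problems. We use two results of Hanneke, Moran, and Zhang (2023), recalled in Appendix C of Hanneke, Shaeiri, and Zhang (2025). They concern fully supervised learning of realizable distributions. An infinite binary Littlestone tree forces every learner to have expected error $\Omega(1/n)$ infinitely often on some distribution. An infinite Natarajan Littlestone tree forces arbitrarily slow rates.

**Lemma 17.** *Both of these lower bounds hold for realizable reinforcement learning. Moreover, if $|\mathcal X|,|\mathcal C|\ge2$, every learner has a realizable instance with $\mathrm{ex}_n\ge w_02^{-n-2}$ infinitely often.*

**Proof.** Under a realizable distribution, the label is almost surely a Borel function $f$ of the point. Draw $x_0$ from the marginal, keep the state fixed, and charge $\mathbb 1\{y_h\ne f(x_0)\}$. Then $f$ is a target of zero cost.

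A supervised learner can simulate an episode from one labeled example. The first action of the output policy is a randomized classifier whose error is at most $J/w_0$. Predicting its most likely value given the labeled sample removes all randomness and at most doubles the error. Hence the supervised lower bounds apply.

For the last claim, take $c_1,c_2\in\mathcal C$ that differ at $x$, and take $x'\ne x$. Start uniformly on $\{x,x'\}$ and keep the state fixed. Charge nothing at $x'$, and charge $\mathbb 1\{y\ne c_i(x)\}$ at $x$. With probability $2^{-n}$, the state $x$ is never seen. Thus the average of $\mathrm{ex}_n$ over $i\in\{1,2\}$ is at least $w_02^{-n-2}$, and one $i$ attains this bound infinitely often. ∎

## Appendix D. Exponential Upper Bound

Assume that $\kappa=1$. The menu of a guess $S$ is then a stationary policy $g_S$.

For stationary policies $\pi,\pi'$, let $\operatorname{dist}(\pi,\pi')$ be the $\Lambda$-probability that exactly one of them follows a blind episode to its end. This is a pseudometric. Write $\pi\equiv\pi'$ if it vanishes. We claim that
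$$\pi\equiv\pi'\iff \text{under }\pi,\text{ almost surely }\pi'(x_h)=\pi(x_h)\text{ for all }h.\tag{1}$$
If the right side fails, Fact 9 gives positive probability to blind episodes followed by $\pi$ and not by $\pi'$. Conversely, suppose that exactly one policy follows an episode. The first state at which the policies differ is then reached by following $\pi$. If the right side holds, this is a null event by Fact 9.

By (1), equivalent policies have the same cost. If a strict majority of a list of policies is equivalent to $\pi$, so is their statewise plurality vote. By (U1), a guess satisfies $g_S\equiv\pi^\star$ with probability at least $p$.

Draw $n$ guessed policies $g_1,\dots,g_n$ and $n$ further blind episodes. Put two guesses in the same *cell* if they follow exactly the same of these episodes. The *vote* of a cell is the statewise plurality of its members.

**Lemma 18.** *There is a finite set $\Pi_0$ of policies, depending only on the instance, such that the following hold with probability at least $1-Ce^{-cn}$. Every cell of size at least $pn/2$ has a vote equivalent to a member of $\Pi_0$. One such cell has a vote equivalent to $\pi^\star$.*

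**Proof.** Countably many equivalence classes have positive probability under a guess. Let $p_1,p_2,\dots$ be these probabilities, starting with the class of $\pi^\star$. Put $\eta=p^2/64$ and choose $M\ge1$ with $\sum_{i>M}p_i^2<\eta$. Let $\Pi_0$ contain one representative of each of the first $M$ classes. Call a guess *stray* if it belongs to none of them.

By continuity of measure and Fubini's theorem,
$$\lim_{\delta\downarrow0}\ \mathbb P\big(g_1,g_2\text{ are stray and }\operatorname{dist}(g_1,g_2)\le\delta\big)=\sum_{i>M}p_i^2 .$$
Fix $\delta>0$ that makes this probability smaller than $\eta$ and is smaller than the distance between any two members of $\Pi_0$. Almost surely, equivalent guesses share a cell. Consider three further events.

1. Any two guesses in a common cell are within distance $\delta$. This fails with probability at most $n^2e^{-\delta n}$.
2. At most $2\eta n^2$ ordered pairs of distinct indices give stray guesses within distance $\delta$. Changing one guess changes this count by at most $2n$. By McDiarmid's inequality, the event fails with probability at most $e^{-\eta^2n/2}$.
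3. At least $pn/2$ guesses are equivalent to $\pi^\star$. This fails with probability at most $e^{-p^2n/2}$.

Suppose that all three hold. A cell with $s$ stray members has $s(s-1)\le2\eta n^2$, so $s<pn/4$ for large $n$. By the choice of $\delta$, its other members all lie in one class. In a cell of size at least $pn/2$, they therefore form a strict majority. The third event supplies such a cell for the class of $\pi^\star$. ∎

**Theorem 19.** *If $\kappa=1$, part 1 of Theorem 3 holds for all positive weights. Its realizable statement also holds for the undiscounted cost.*

**Proof.** We work on the event of Lemma 18.

*Realizable setting.* Draw $n$ fresh blind episodes. Reject a vote if it follows one of them that contains a positive cost. Output the vote of the largest cell that is not rejected, or any policy if there is none.

Almost surely, a vote equivalent to $\pi^\star$ is not rejected. Hence the output is equivalent to a member of $\Pi_0$. Let $\pi\in\Pi_0$ have $J(\pi)>0$. By Fact 9, a blind episode has a fixed positive probability of being followed by $\pi$ and containing a positive cost. Thus votes equivalent to $\pi$ survive with exponentially small probability. Since $\Pi_0$ is finite, the output has zero cost with probability at least $1-Ce^{-cn}$. This argument does not use the weights.

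*Agnostic setting.* Let $m=m_n\to\infty$ with $m\le n$. Order the cells by decreasing size, and let $J_i$ be the cost of the $i$-th vote. Estimate the first $m$ costs (or all of them, if there are fewer) by $\hat J_i$, using $\lfloor n/m\rfloor$ rollouts each. Output the vote whose index $\hat\imath$ minimizes $\hat J_i+3i/m$.

All estimates are within $1/m$ of the truth, except with probability $2m\exp(-2\lfloor n/m\rfloor/m^2)$. The cell of $\pi^\star$ has an index $i^\star\le2/p$, which is at most $m$ for large $n$. Then
$$J_{\hat\imath}\le J(\pi^\star)+\frac{2+3(i^\star-\hat\imath)}m .$$
If $\hat\imath>i^\star$, this gives $J_{\hat\imath}\le J(\pi^\star)$. If $\hat\imath\le i^\star$, then $J_{\hat\imath}$ belongs to the fixed finite set $J(\Pi_0)$, and the same conclusion follows once $m$ is large. Letting $m_n$ grow slowly enough makes the total failure probability $O(e^{-\psi(n)})$. ∎

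## Appendix E. Polynomial Upper Bound

Let $\mathcal C$ be tame with $\kappa\ge2$. Put $q=1$ in the realizable setting and $q=1/2$ in the agnostic setting. Define
$$\Phi_q(k,m)=\sum_{h\ge0}w_h\min\{1,k^{h+1}/m\}^q .$$

**Theorem 20.** *One learner has $\mathrm{ex}_n=O\big(\Phi_q(k_0,n/\log^2n)\big)$ on every instance of the setting, where $k_0$ is given by Corollary 12.*

### E.1. Learning from a Useful Guess

Fix $S$, and write $\mu,k,F,d$ for its associated objects.

**Lemma 21.** *Let $m=\lceil60d\log_2k\rceil$ and $s=m\lceil18\ln(2n^2)\rceil$. To each sample $T$ of length $s$ with actions in the menu, we can assign a stationary policy $f_T$ with values in the menu, with the following property. If $Z\in F$ is non-empty, has at most $n^2$ pairs and has its actions in the menu, then $f_T$ agrees with $Z$ for some $T\in Z^s$.*

**Proof.** On a finite set of states, consider the labelings that lie in $F$ and use the menu. They have at most $k$ values per state and Natarajan dimension below $d$. For such a family, the one-inclusion predictor makes at most $20d\log_2k$ leave-one-out errors on each member (Brukhim et al., 2022, Lemma 17; Hanneke, Shaeiri, and Zhang, 2025, Lemma 52).

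Apply this predictor to the set formed by $m$ training states and the test state. On a state seen in training, repeat its label. When no consistent labeling exists, use the first action of the menu. By exchangeability, for every distribution on $Z$, a training sample of size $m$ gives expected error at most $1/3$.

By the minimax theorem, some distribution on $Z^m$ yields a predictor that is correct on each pair of $Z$ with probability at least $2/3$. Take $s/m$ independent draws. By Hoeffding's inequality and a union bound, with positive probability a strict majority is correct on every pair of $Z$. Define $f_T$ by splitting $T$ into blocks of length $m$ and taking the plurality of their predictors. ∎

**Lemma 22.** *Put $\lambda=(s+1)\ln(kn^2)$. There is a learner that receives $S$, uses $n$ episodes, and has $\mathrm{ex}_n\le1/n+4\Phi_q(k,n/\lambda)$ whenever $S$ is useful.*

**Proof.** Put $\varepsilon_h=k^{h+1}\lambda/n$, and let $H$ be the number of $h\ge0$ with $\varepsilon_h\le1$. If $H=0$, the bound is trivial. Otherwise $1\le H\le n$. Play $n$ exploration episodes of length $H$. For $h<H$, define
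$$\hat J_h(f)=\frac{k^{h+1}}n\sum_{i=1}^n\ell_{i,h}\,\mathbb 1\{f\text{ follows episode }i\text{ through step }h\}.$$
By Fact 9, this is unbiased for $J_h(f)$ if $f$ is fixed and takes values in the menu. By (U1), it is also unbiased for $\pi^\star$, with variance at most $k^{h+1}/n$.

The *candidates* are the policies $f_T$ for which each pair of $T$ consists of an observed state and an action from its menu. Output a candidate $\hat f$ that minimizes $\hat J=\sum_{h<H}w_h\hat J_h$.

By (U2) and Lemma 21, some candidate agrees with all on-target pairs. This candidate follows exactly the same prefixes as $\pi^\star$. Therefore, almost surely,
$$\hat J(\hat f)\le\hat J(\pi^\star).\tag{2}$$

A candidate is specified by $s$ triples, each consisting of an episode, a step and a position in the menu. There are at most $(kn^2)^s$ specifications. Fix one, and condition on the at most $s$ episodes that it uses. Apply the Chernoff bound to the remaining episodes, and use $s/n\le\varepsilon_h$. With probability at least $1-e^{-\lambda}$, the candidate satisfies
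$$J_h(f)\le\hat J_h(f)+\sqrt{2\varepsilon_hJ_h(f)}+\varepsilon_h.\tag{3}$$
By a union bound, (3) holds for all candidates and all $h<H$ with probability at least $1-1/n$.

In the realizable setting, $\hat J(\pi^\star)=0$ almost surely. Then (2) and (3) give $J_h(\hat f)\le4\varepsilon_h$ for $h<H$. In the agnostic setting, they give
$$\sum_{h<H}w_hJ_h(\hat f)\le\hat J(\pi^\star)+3\sum_{h<H}w_h\sqrt{\varepsilon_h},$$
while the variance bound gives $\mathbb E(\hat J(\pi^\star)-J(\pi^\star))_+\le\sum_{h<H}w_h\sqrt{\varepsilon_h}$. In both settings, the steps $h\ge H$ contribute at most $W(H)$, and these steps have $\varepsilon_h>1$. ∎

### E.2. Selecting among Guesses

**Lemma 23.** *Suppose that a base learner, given any useful guess and $m$ episodes, has $\mathrm{ex}_m\le R(m)$. Then a learner that depends only on the base learner and on $q$ has*
$$\mathrm{ex}_n=O\Big(n^{-q}+\sum_{i\le\sqrt n}(1-p)^{i-1}R\big(\lfloor n/i^2\rfloor\big)\Big).$$

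**Proof.** For each $i\le\sqrt n$, draw a fresh guess and run the base learner with $n_i=\lfloor n/i^2\rfloor\ge n/(2i^2)$ episodes. Let $J_i$ be the cost of its output, and estimate it by $\hat J_i$ from $n_i$ fresh rollouts. Select the index $\hat\imath$ that minimizes $\hat J_i+(i/n_i)^q$.

Let $I$ be the index of the first useful guess in an infinite sequence of guesses. It is geometric with parameter $p$, so $\mathbb P(I>\sqrt n)=O(1/n)$. Suppose that $I\le\sqrt n$.

If $q=1$, put $\Delta=\sum_i(J_i-2\hat J_i-2i/n_i)_+$. The Chernoff bound gives, for $u>0$,
$$\mathbb P(J_i-2\hat J_i>u\mid J_i)\le\exp\big(-n_i(J_i+u)^2/(8J_i)\big)\le e^{-n_iu/2}.$$
Hence $\mathbb E\Delta\le\sum_i2e^{-i}/n_i=O(1/n)$. The selection rule gives $J_{\hat\imath}\le2\hat J_I+2I/n_I+\Delta$.

If $q=1/2$, put $\Delta=\sum_i(J_i-\hat J_i-\sqrt{i/n_i})_+$. Hoeffding's inequality gives $\mathbb E\Delta\le\sum_ie^{-2i}/\sqrt{n_i}=O(n^{-1/2})$. The selection rule gives $J_{\hat\imath}\le J_I+|\hat J_I-J_I|+\sqrt{I/n_I}+\Delta$.

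In either case, take expectations. The index $I$ depends only on the guesses, and all of its moments are finite. ∎

### E.3. Learning Algorithm and Its Rate

**Proof of Theorem 20.** Apply Lemma 23 to the learner of Lemma 22. Uniformly over useful guesses, $k\le k_0$ and $\lambda=O(\log^2n)$. We have $\Phi_q(k,m/t)\le t\,\Phi_q(k,m)$ for $t\ge1$, and $\sum_ii^2(1-p)^{i-1}<\infty$. Finally, the term $n^{-q}$ is absorbed because $w_0>0$. ∎

We now evaluate the bound. In the discounted case, put $\alpha=\log_k(1/\gamma)$ and $H=\lfloor\log_km\rfloor$. Then
$$\Phi_q(k,m)\le\Big(\frac km\Big)^q\sum_{h<H}(\gamma k^q)^h+\gamma^H=
\begin{cases}O(m^{-q}),&\alpha>q,\\ O(m^{-q}\log m),&\alpha=q,\\ O(m^{-\alpha}),&\alpha<q.\end{cases}\tag{4}$$
If $W(H)=\Theta(H^{-a})$, splitting the sum at $\lfloor\frac12\log_km\rfloor$ gives
$$\Phi_q(k,m)\le m^{-q/2}+W\big(\lfloor\tfrac12\log_km\rfloor\big)=O\big((\log m)^{-a}\big).\tag{5}$$

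## Appendix F. Linear Upper Bound

In this section $\mathcal Y$ is finite, $\mathcal C$ is tame with $k=\kappa\ge2$, and the instance is realizable.

### F.1. Extending Labelings

**Lemma 24.** *If $T\in F_S$ and $x\in\mathcal X$, then $T(x,y)\in F_S$ for some $y\in\mathcal Y$.*

**Proof.** Consider the sets $A_\xi$ defined by cubes. We show by induction on $\xi$ that every $U\in A_\xi$ has an extension $U(x,y)\in A_\xi$. For $\xi=0$, use a policy that realizes $U$. At a limit ordinal, one of the finitely many actions works cofinally often, and hence at every earlier stage.

Let $U\in A_{\xi+1}$. For each $j$, take a $j$-cube $g$ with $UV\in A_\xi$ for all $V\in g$. By induction, each $V$ has an action $y$ with $UV(x,y)\in A_\xi$. One action serves at least $2^j/|\mathcal Y|$ members of the cube. By Sauer's lemma, these members shatter $j'$ of its coordinates, where $j'\to\infty$ as $j\to\infty$. By heredity, there is a $j'$-cube $g'$ with $U(x,y)V'\in A_\xi$ for all $V'\in g'$.

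One action $y$ arises for infinitely many $j$. Passing to subcubes, it works for every dimension. Hence $U(x,y)\in A_{\xi+1}$. The lemma is the case $U=ST$ and $\xi=r(S)$. ∎

### F.2. Learning Algorithm and Its Expected Cost

**Lemma 25.** *There is a learner that receives $S$ and uses $n$ episodes, with the following guarantee. If $S$ is useful, then for every $h$,*
$$\mathbb E\,J_h(\hat\pi)\le K(h+1)k^{h+1}/n,$$
*where $K\ge1$ depends only on $d_0$ and $|\mathcal Y|$.*

**Proof.** Let $H=\lceil\log_2(n+1)\rceil$. The claim is trivial for $h\ge H$, and the output may act arbitrarily at those steps. The learner plays $n$ exploration episodes of length $H$.

*Labelings.* Consider any $N=n+1$ episodes $\tau_1,\dots,\tau_N$ of length $H$. A labeling assigns an element of $\mathcal Y$ to each of their states. It *recommends* that element if it lies in the menu, and the first action of the menu otherwise. It follows an episode through step $h$ if its recommendations equal the actions played through that step.

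For $B\subseteq\{1,\dots,N\}$, construct a labeling $f_B$ in two stages.

1. Label the episodes of $B$ by the first labeling in $F_S$ that follows none of them through a step of positive cost.
2. Label the remaining states in order of step, and within a step in order of episode. Give each the first label that keeps the whole labeling in $F_S$.

If stage 1 is impossible, let $f_B$ be a fixed constant labeling. Otherwise, stage 2 is possible by Lemma 24. For independent exploration episodes and useful $S$, stage 1 is almost surely possible for every $B$. Indeed, the on-target pairs lie in $F_S$ by (U2), and Lemma 24 extends them. The extension follows the same prefixes as $\pi^\star$, and these have zero cost almost surely.

If $i\notin B$, the label of $x_{i,h}$ depends on $\tau_i$ only through $x_{i,0},\dots,x_{i,h}$. This is what allows the construction to define a policy.

*The policy.* Let $B$ be a uniformly random subset, and put
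$$\rho_{i,h}=\mathbb P_B\big(f_B\text{ follows }\tau_i\text{ through step }h\ \big|\ i\notin B\big),\qquad \sigma_{i,h}=\big(2\rho_{i,h}-k^{-(h+1)}\big)_+ .$$
Thus $\rho_{i,-1}=\sigma_{i,-1}=1$. Write $\rho_{i,h}(y)$ and $\sigma_{i,h}(y)$ for their values when the action at step $h$ is $y$. Summing over the $k$ actions of the menu gives $\sum_y\rho_{i,h}(y)=\rho_{i,h-1}$. Therefore
$$\sum_y\sigma_{i,h}(y)\ge\sigma_{i,h-1}.\tag{6}$$

The output policy draws $i$ uniformly, places the training episodes in the other $n$ positions, and treats its current episode as $\tau_i$. At step $h$, it chooses $y$ from the menu with probability proportional to $\sigma_{i,h}(y)$. By (6), the normalizer is positive along the path played, and the product of the action probabilities through step $h$ is at most $\sigma_{i,h}$. Changing measure to an exploration episode gives
$$\mathbb E\,J_h(\hat\pi)\le\frac{k^{h+1}}N\,\mathbb E\sum_{i=1}^N\ell_{i,h}\,\sigma_{i,h},\tag{7}$$
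where all $N$ episodes on the right are independent exploration episodes.

*Bounding the sum.* Fix these episodes and $h$. Define
$$D=\{i:\ell_{i,h}>0,\ \sigma_{i,h}>0\},\qquad Z_B=\{i\in D:f_B\text{ follows }\tau_i\text{ through step }h\},$$
and put $z=\mathbb E_B|Z_B|$. The set $D$ does not depend on $B$. Stage 1 ensures that $Z_B\cap B=\varnothing$, so $z=\frac12\sum_{i\in D}\rho_{i,h}$. Every $i\in D$ has $\rho_{i,h}>k^{-(h+1)}/2$. It follows that
$$\sum_i\ell_{i,h}\sigma_{i,h}\le4z,\qquad |D|\le4k^{h+1}z.\tag{8}$$

The set $Z_B$ is determined by the labels of $(h+1)|D|$ states. The family $F_S$ has Natarajan dimension below $d_0$, so it induces at most $(1+t|\mathcal Y|^2)^{d_0}$ labelings on any $t$ states (Haussler and Long, 1995). Each possible value $Z$ of $Z_B$ has probability at most $\mathbb P(B\cap Z=\varnothing)=2^{-|Z|}$. Hence $\mathbb E_B2^{|Z_B|}$ is at most the number of possible values. By Jensen's inequality and (8),
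$$2^z\le\mathbb E_B\,2^{|Z_B|}\le\big(1+4(h+1)k^{h+1}|\mathcal Y|^2z\big)^{d_0}.$$
Since $k\le|\mathcal Y|$, taking logarithms gives $z\le O(h+1)+d_0\log_2(1+z)$. Thus $z=O(h+1)$, with a constant that depends only on $d_0$ and $|\mathcal Y|$. Now apply (7) and (8). ∎

**Proof of Theorem 4.** Put
$$R(n)=\sum_hw_h\min\{1,K(h+1)\kappa^{h+1}/n\}.$$
Since $R(n/t)\le tR(n)$ for $t\ge1$, Lemmas 23 and 25 give $\mathrm{ex}_n=O(R(n))$.

If $\kappa\gamma<1$, the series $\sum_h(h+1)(\kappa\gamma)^h$ converges, so $R(n)=O(1/n)$. Lemma 17 gives the matching lower bound.

In general, $R(n)=O(\Phi_1(\kappa,n/\log n))$. Indeed, the factor $h+1$ is $O(\log n)$ unless $\kappa^{h+1}>n$, in which case both minima equal one. The other two rates follow from (4). ∎

## Appendix G. Universal Consistency

**Theorem 26.** *For all positive weights, one learner has $\mathrm{ex}_n\to0$ on every instance of every class.*

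**Proof.** Fix a countable algebra that generates the Borel sets of $\mathcal X$. Enumerate as $f_1,f_2,\dots$ the stationary policies that take finitely many values, each on a set of the algebra. Under any probability measure on $\mathcal X$, they approximate every Borel stationary policy in probability.

Let $\nu$ be the average of the laws of $x_0,\dots,x_{H-1}$ under $\pi^\star$. Coupling two episodes until the policies first disagree gives
$$J(f_i)\le J(\pi^\star)+H\,\nu(f_i\ne\pi^\star)+W(H).$$
Hence $\inf_iJ(f_i)\le J(\pi^\star)$. Evaluate each of the first $\lfloor\sqrt n\rfloor$ policies with $\lfloor\sqrt n\rfloor$ rollouts, and output the one with the smallest estimate. By Hoeffding's inequality and a union bound, the largest estimation error tends to zero in expectation. ∎

**Proof of Theorem 3.** Part 1 is Theorem 19. In part 2, the upper bounds follow from Theorem 20 and (4) with $k_0=\kappa$. The lower bounds are Theorem 15(1), Theorem 16 and Lemma 17. In part 3, Theorem 20 and (4) give a positive exponent on each instance, while Theorem 15(1), applied to every $k$, excludes a common exponent. Part 4 follows from Theorem 15(3), Lemma 17 and Theorem 26. ∎

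**Proof of Theorem 5.** The proofs of parts 1 and 4 of Theorem 3 hold for all positive weights. The rate $(\log n)^{-a}$ follows from Theorem 20, (5) and Theorem 15(2). The undiscounted statement follows from Theorem 19 and Theorem 15(4). ∎
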